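# How Far Are Generative Adversarial Networks from Minimax: A Convex View

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well Generative Adversarial Networks (GANs) can learn an arbitrary convex class of bounded densities under an arbitrary integral probability metric. Up to a factor $\log n$, the accuracy guaranteed by the best discriminator class equals the minimax risk of the *symmetrized* density class. Hence, over the bounded densities in a ball of any function norm and under any evaluation metric, a GAN trained on the raw empirical measure is minimax optimal up to $O(\log n)$. Its discriminators are rescaled differences of densities from the class. Neither qualification can be removed for GANs trained down to their noise level. The factor $\log n$ is necessary, and on a convex class without a centre the factor can be $n^{1/4}/\sqrt{\log n}$. Both lower bounds also cover the original GAN and $f$-GAN losses. Our argument further shows that polyhedral estimates are nearly minimax in Gaussian inverse problems, for every symmetric convex signal set and every norm.

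**Keywords:** generative adversarial networks, minimax estimation, integral probability metrics, oracle inequality, minimum distance estimation.

## 1. Introduction

Let $\hat\nu_n$ be the empirical measure of $n$ independent draws from an unknown distribution $\nu$. Write $\nu f=\int f\,d\nu$, and for a function class $\mathcal F$ put

$$d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\mu f-\nu f|.$$

In its metric form, a GAN (Goodfellow et al., 2014; Arjovsky et al., 2017) with *generator class* $\mathcal G$ and *discriminator class* $\mathcal D$ returns $\hat\mu_n\in\mathcal G$ such that

$$d_{\mathcal D}(\hat\mu_n,\hat\nu_n)\le \inf_{\mu\in\mathcal G}d_{\mathcal D}(\mu,\hat\nu_n)+\delta, \tag{1.1}$$

where $\delta\ge0$ is an optimization tolerance. The target lies in a known class $\mathcal P$. The output is judged in an *evaluation metric* $d_{\mathcal F}$, which need not be the training metric.

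Liang (2017) posed the comparison of GANs with the minimax benchmark, taking $\mathcal P$ and $\mathcal F$ to be Sobolev balls of orders $\alpha$ and $\beta$ on $[0,1]^d$. Smoothing the empirical measure at a scale tuned to both classes gave the rate $n^{-(\alpha+\beta)/(2\alpha+2\beta+d)}$, against a lower bound of $n^{-(\alpha+\beta)/(2\alpha+d)}+n^{-1/2}$. Singh et al. (2018) and Liang (2021) closed this gap. Uppal et al. (2019) treated Besov pairs, where linear smoothing can be polynomially suboptimal. Stéphanovitch et al. (2024) showed, for smooth generators and Hölder metrics, that restricting the discriminators can replace smoothing.

These results compute the rate for a particular family of pairs $(\mathcal P,\mathcal F)$ and then design a GAN to match it. They do not say whether adversarial training is optimal in general. There is reason for doubt, because a discriminator sees the sample only through an average. This paper asks how much that restriction costs. We compare GANs with all other estimators directly, without computing either rate. Our concern is statistical, and we make no claim about the cost of optimization.

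### 1.1 Contributions

Let $R_n(\mathcal P)$ denote the minimax risk under $d_{\mathcal F}$.

**GANs are nearly minimax on every norm ball.** Suppose that $\mathcal P$ is convex and has a centre (Definition 2). For every $\mathcal F$ there is a discriminator class with

$$\mathbb E\, d_{\mathcal F}(\hat\mu_n,\nu)-\inf_{\mu\in\mathcal G}d_{\mathcal F}(\mu,\nu)\le C\log n\cdot R_n(\mathcal P)+\delta$$

for all $\nu\in\mathcal P$ and $\mathcal G\subset\mathcal P$. No basis, entropy bound or relation between $\mathcal P$ and $\mathcal F$ is assumed.

**A GAN pays for the symmetrized class.** For a general convex class of bounded densities, the best accuracy that a discriminator class can guarantee is the minimax risk of a rescaled copy of $\mathcal P-\mathcal P$, up to a factor $\log n$.

**The price of adversarial training.** We construct a centred class on which every adversarial loss gives up a factor $c\log n$. We also construct a convex class that can be learned at rate $\sqrt{\log n/n}$, but on which no adversarial loss resolves errors below $n^{-1/4}/5$.

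**Networks and inverse problems.** For Hölder densities, one ReLU architecture of polynomial size supplies nearly optimal discriminators for every evaluation metric. In Gaussian inverse problems, polyhedral estimates are nearly optimal for all symmetric convex signal sets and all norms.

The closest general results concern special losses or special geometries. For a single linear functional, affine estimators are nearly minimax over convex classes (Ibragimov and Khasminskii, 1984; Donoho, 1994; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). For $L^2$ loss, Shrotriya and Neykov (2022) determine the minimax rate over convex classes of bounded densities. Juditsky and Nemirovski (2020) study polyhedral estimates, the analogue of (1.1) for inverse problems. They prove near-optimality when the signal set and the dual unit ball are spectratopes, and in certain diagonal problems. Building discriminators from pairs of model densities goes back to Yatracos (1985), and was developed for GANs by Bai et al. (2019).

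### 1.2 Preliminaries

The sample space $\Omega$ is standard Borel. Throughout, $\mathcal P$ is a convex set of probability measures, closed in total variation, which contains a measure $\nu_0$ such that

$$\nu\le M\nu_0\qquad\text{for all }\nu\in\mathcal P .$$

The evaluation class $\mathcal F$ is a countable subset of $L^1(\nu_0)$. Countability is harmless, since passing to a dense subset does not change $d_{\mathcal F}$ on bounded densities. Discriminator classes are countable sets of bounded measurable functions. We write $\langle f,h\rangle=\nu_0(fh)$, $\|h\|_2^2=\langle h,h\rangle$ and $\|h\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,h\rangle|$. Logarithms are natural.

**Definition 1 (Minimax risk).** For a class $\mathcal Q$ of distributions,

$$R_n(\mathcal Q)=\inf_{T}\ \sup_{\nu\in\mathcal Q}\ \mathbb E_\nu\sup_{f\in\mathcal F}|T_f-\nu f|,$$

where $T=(T_f)_{f\in\mathcal F}$ ranges over all families of statistics of the sample.

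Every measure-valued estimator is included. By Jensen's inequality, randomization does not lower this risk.

**Definition 2 (Symmetrization and centred classes).** Put

$$K=\Big\{\frac1M\,\frac{d(\mu-\nu)}{d\nu_0}:\mu,\nu\in\mathcal P\Big\},\qquad \mathcal P^\sharp=\{(1+h)\nu_0:h\in K\}.$$

We call $\mathcal P$ *centred* if $\mathcal P^\sharp\subset\mathcal P$.

The set $K$ is symmetric, convex and weakly compact in $L^2(\nu_0)$. Its elements satisfy $|h|\le1$ and $\nu_0h=0$. For any lower semicontinuous seminorm $\|\cdot\|$, possibly taking infinite values, and any $M\ge2$, the class

$$\{p\,\nu_0:\ 0\le p\le M,\ \nu_0p=1,\ \|p-1\|\le L\}$$

is centred. This covers Sobolev, Besov, anisotropic, mixed-smoothness, bounded-variation and reproducing kernel balls, and their intersections.

**Definition 3 (Resolution).** An *adversarial loss* is a function

$$\tau(\nu,\mu)=\sup_{(u,v)}\,(\nu u-\mu v),$$

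where the supremum is over a fixed countable set of pairs of bounded measurable functions. Its *noise level* and *resolution* are

$$e_n(\tau)=\sup_{\nu\in\mathcal P}\mathbb E_\nu\,\tau(\hat\nu_n,\nu),\qquad \rho_n(\tau)=\sup\{d_{\mathcal F}(\mu,\nu):\ \mu,\nu\in\mathcal P,\ \tau(\nu,\mu)\le e_n(\tau)\}.$$

Examples are $d_{\mathcal D}$, the original GAN loss and the $f$-GAN losses (Nowozin et al., 2016), each with any fixed discriminator class.

For $\tau=d_{\mathcal D}$ with $0<e_n<\infty$, moving $\mu$ towards $\nu$ along a segment gives

$$d_{\mathcal F}(\mu,\nu)\le\rho_n\max\{1,\ d_{\mathcal D}(\mu,\nu)/e_n\},\qquad \mu,\nu\in\mathcal P. \tag{1.2}$$

So every output in $\mathcal P$ with expected training loss at most $2e_n$ has risk at most $4\rho_n$. Conversely, if $d_{\mathcal D}(\mu,\nu)\le e_n$, then $\mu$ has expected training loss at most $2e_n$ on data from $\nu$. Thus $\rho_n$ is, within a factor 4, the worst risk of a GAN trained down to twice its noise level.

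## 2. A convex view of the GAN framework

### 2.1 An oracle inequality at the minimax rate

A discriminator class must be rich enough to reproduce $d_{\mathcal F}$ and small enough to generalize. The main theorem meets both requirements at once.

**Theorem 2.1 (Nearly optimal discriminators).** Suppose that $R:=R_n(\mathcal P^\sharp)$ is finite, and set

$$\varepsilon_n=M(6\log n+32)\,R .$$

There are functions $u_f\in 12nR\cdot K$, one for each $f\in\mathcal F$, such that $\mathcal D=\{u_f:f\in\mathcal F\}$ satisfies

$$\sup_{\mu,\nu\in\mathcal P}\big|d_{\mathcal F}(\mu,\nu)-d_{\mathcal D}(\mu,\nu)\big|\le\varepsilon_n, \tag{2.1}$$

$$\sup_{\nu\in\mathcal P}\mathbb E_\nu\, d_{\mathcal D}(\hat\nu_n,\nu)\le\varepsilon_n. \tag{2.2}$$

**Corollary 2.2 (Oracle inequality).** With this $\mathcal D$, for every $\mathcal G\subset\mathcal P$ and $\nu\in\mathcal P$, every estimator satisfying (1.1) obeys

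$$\mathbb E_\nu\, d_{\mathcal F}(\hat\mu_n,\nu)\le\inf_{\mu\in\mathcal G}d_{\mathcal F}(\mu,\nu)+4\varepsilon_n+\delta .$$

If $\mathcal P$ is centred, then $\varepsilon_n\le M(6\log n+32)\,R_n(\mathcal P)$.

**Remark 2.1.** One may regard $u_f$ as a smoothed version of $f$. On the data side, Liang's estimator takes $u_f$ to be a Fourier truncation of $f$. Our map $f\mapsto u_f$ need not be linear, so there is no conflict with the suboptimality of linear estimators.

Under worst-case deterministic noise, it is optimal to recover each functional linearly and separately (see Packel, 1986). Under random noise, the expectation and the supremum over $f$ do not commute. The functions $u_f$ must therefore be chosen together, and this is the difficulty in Theorem 2.1.

**Remark 2.2.** The proof has two steps. By convex duality, the only obstruction to (2.1) and (2.2) is a random perturbation $h\in K$ that is large in $\|\cdot\|_{\mathcal F}$ and can be imitated by sampling noise. A related duality appears in Dadush et al. (2019).

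We then repeatedly draw a sample from the current perturbation and replace the perturbation by its posterior mean. Each round moves it by $O(R)$ in $\|\cdot\|_{\mathcal F}$. Because it can be imitated by noise, each round also removes a fixed fraction of its $L^2$ energy. After $O(\log n)$ rounds it is small enough for a two-point bound.

### 2.2 The best discriminator class for an arbitrary convex class

The symmetrized class also gives a lower bound.

**Theorem 2.3 (Resolution of the best GAN).** For every $\mathcal P$ and $\mathcal F$ as in Section 1.2,

$$\tfrac16\,R_n(\mathcal P^\sharp)\ \le\ \inf_{\mathcal D}\rho_n(d_{\mathcal D})\ \le\ 2M(6\log n+32)\,R_n(\mathcal P^\sharp).$$

Thus, for fixed $M$ and up to logarithms, metric GANs reach the minimax rate of $\mathcal P$ exactly when symmetrization does not make the estimation problem harder.

### 2.3 Lower bounds for all adversarial losses

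In the next two theorems, $c,C>0$ are absolute constants and $n$ is sufficiently large. The classes depend on $n$.

**Theorem 2.4 (The logarithm is necessary).** There are a centred class $\mathcal P$ with $M=2$ on a finite sample space, and a finite class $\mathcal F$, such that

$$R_n(\mathcal P)\le 11,\qquad\text{while}\qquad \rho_n(\tau)\ge c\log n\quad\text{for every adversarial loss }\tau .$$

**Theorem 2.5 (The centre is necessary).** There are a convex class $\mathcal P$ on a finite sample space, with densities in $[1/3,2]$ relative to the uniform measure, and a finite class $\mathcal F$ of $\pm1$-valued functions, such that

$$R_n(\mathcal P)\le C\sqrt{\frac{\log n}{n}},\qquad\text{while}\qquad\rho_n(\tau)\ge\tfrac15\,n^{-1/4}\quad\text{for every adversarial loss }\tau .$$

By Theorems 2.3 and 2.4, the largest possible ratio between the best resolution and the minimax risk, over centred classes with $M=2$, is of exact order $\log n$.

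**Remark 2.3.** These lower bounds concern training down to the noise level. They do not rule out that an exact minimizer does better. Some tolerance is needed for a lower bound on all adversarial losses to be possible. Indeed, on a finite space any $C^2$ estimator $\Psi(\hat\nu_n)$ exactly minimizes $A|\hat\nu_n|^2+|\mu-\Psi(\hat\nu_n)|^2$. For large $A$ this function is jointly convex, and hence an adversarial loss.

Definition 3 also excludes discriminator classes that change with the generator. We do not know whether those are nearly optimal for all convex classes.

## 3. Networks and indirect observations

### 3.1 One ReLU architecture for every evaluation metric

The discriminators in Theorem 2.1 have the regularity of the densities, whatever $\mathcal F$ is. Let $W^{\alpha,\infty}(L)$ consist of the functions on $[0,1]^d$ whose weak derivatives of order at most $\alpha$ are bounded by $L$.

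**Corollary 3.1.** Let $\alpha\ge1$ be an integer and let $L,n\ge2$. Let $\mathcal P$ be the class of distributions with a density in $W^{\alpha,\infty}(L)$. There is a ReLU architecture of depth $O(\log n)$ with $O(n^{d/\alpha}\log n)$ weights that has the following property. For every countable $\mathcal F\subset L^1([0,1]^d)$, some class $\mathcal D$ of networks with this architecture gives

$$\mathbb E_\nu\, d_{\mathcal F}(\hat\mu_n,\nu)\le\inf_{\mu\in\mathcal G}d_{\mathcal F}(\mu,\nu)+16L(6\log n+32)\,R_n(\mathcal P)+\delta$$

for all $\nu\in\mathcal P$, $\mathcal G\subset\mathcal P$ and estimators satisfying (1.1). The implied constants depend only on $\alpha$ and $d$.

**Remark 3.1.** In Liang (2017, Theorem 3.1), the discriminator network approximates the evaluation class. Here it approximates the density class, and $\mathcal F$ may be arbitrarily rough. Only the set of admissible weights depends on $\mathcal F$.

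### 3.2 Polyhedral estimates

Suppose we observe $Y=Ax+\sigma g$, where $A$ is a $q\times p$ matrix, $\sigma>0$ and $g\sim N(0,I_q)$.

**Theorem 3.2.** Let $\mathcal X=-\mathcal X\subset\mathbb R^p$ be convex and compact, and let $\|\cdot\|$ be any seminorm. Put $R=\inf_{\hat x}\sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|$. There are finitely many vectors $z_j\in\mathbb R^q$ such that every measurable choice

$$\hat x\in\operatorname*{arg\,min}_{x\in\mathcal X}\ \max_j|z_j^\top(Y-Ax)|$$

satisfies $\sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|\le 8(6\log q+32)\,R$.

**Remark 3.2.** This removes the spectratope assumptions from the statistical side of Juditsky and Nemirovski (2020). Their contrast vectors have a common length and can be computed efficiently. Ours have varying lengths and may be exponentially many.

## 4. Technical Proofs

Until the end of the proof of Theorem 2.1, $R=R_n(\mathcal P^\sharp)$, $X=(X_1,\dots,X_n)$ is a sample from $\nu_0$, and

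$$Z(u)=\frac1n\sum_{i=1}^nu(X_i)-\nu_0u .$$

We use repeatedly that $\mathrm{KL}((1+h)\nu_0\,\|\,\nu_0)\le\|h\|_2^2$ for $h\in K$.

The first lemma collects three standard tools. Part (a) is Le Cam's two-point bound. Part (b) is a version of the selection-bias inequality of Russo and Zou (2016).

**Lemma 4.1.**

(a) Every $h\in K$ satisfies $\|h\|_{\mathcal F}\le4R(1+n\|h\|_2^2)$.

(b) Let $S$ be any random variable coupled with $X$, and let $h=h(S)$ take values in a finite-dimensional subset of $K$. With $I$ denoting mutual information,

$$n\,\mathbb E|Z(h)|\le\frac n2\,\mathbb E\|h\|_2^2+2I(S;X)+2\log2 .$$

(c) If $\nu\le M'\nu_0$, then $\mathbb E_\nu\, d_{\mathcal D}(\hat\nu_n,\nu)\le M'\,\mathbb E\sup_{u\in\mathcal D}|Z(u)|$ for every $\mathcal D$.

*Proof.* (a) Let $t=\min\{1,(2\sqrt n\|h\|_2)^{-1}\}$. The $n$-fold products of $(1\pm th)\nu_0$ have divergence at most $1/4$ from $\nu_0^{\otimes n}$. By Pinsker's inequality, they are within $2^{-1/2}<3/4$ of each other in total variation. The two distributions are $2t\|h\|_{\mathcal F}$ apart in $d_{\mathcal F}$, so $R\ge t\|h\|_{\mathcal F}/4$. Finally, $1/t\le1+n\|h\|_2^2$.

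(b) For fixed $h\in K$ we have $\nu_0e^{\pm h/2}\le1+\|h\|_2^2/4$. Hence

$$\mathbb E\exp\Big(\frac n2|Z(h)|-\frac n4\|h\|_2^2\Big)\le2 .$$

Apply the Donsker–Varadhan inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$, with $P$ the joint law of $(S,X)$ and $Q$ the product of its marginals.

(c) Write $\nu_0=\nu/M'+(1-1/M')\nu'$ for a probability measure $\nu'$. Given a sample $Y_1,\dots,Y_n$ from $\nu$, independently let $X_i=Y_i$ with probability $1/M'$, and otherwise draw $X_i$ from $\nu'$. Then $X$ is a sample from $\nu_0$, and $\mathbb E[Z(u)\mid Y]=(\hat\nu_nu-\nu u)/M'$. Jensen's inequality completes the proof. $\square$

The next lemma is the main step. The number $\eta$ measures how far the perturbation $h$ is from being a conditional mean of the signed noise.

**Lemma 4.2 (Iterated posterior means).** Let $W$ be a finite-valued random variable and $s$ a random sign, both arbitrarily coupled with $X$. Let $h=h(W)\in K$, and put

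$$\eta=\sup_v\ \mathbb E\big[\langle v(W),h\rangle-sZ(v(W))\big]\ge0,$$

where $v$ ranges over the $K$-valued functions of $W$. Then

$$\mathbb E\|h\|_{\mathcal F}\le(6\log n+32)R+12nR\,\eta .$$

*Proof.* Put $S_0=W$ and $h_0=h$. Given everything constructed so far, let $S_{k+1}$ be a fresh sample of size $n$ from $(1+h_k/4)\nu_0\in\mathcal P^\sharp$, and define

$$h_{k+1}=\mathbb E[h\mid S_{k+1}].$$

All the $h_k$ lie in the convex hull of the finitely many values of $h$. The sequence $(X,s)\to S_0\to S_1\to\cdots$ is a Markov chain. In particular, $h_{k+1}=\mathbb E[h_k\mid S_{k+1}]$.

*Each round costs $O(R)$.* Apply an estimator $T$ with risk at most $R'>R$ on $\mathcal P^\sharp$ to the sample $S_{k+1}$. Then

$$\mathbb E\sup_f\big|T_f-\nu_0f-\tfrac14\langle f,h_k\rangle\big|\le R'.$$

By Jensen's inequality given $S_{k+1}$, the same holds with $h_{k+1}$ in place of $h_k$. Adding the two bounds and letting $R'\downarrow R$ gives

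$$\mathbb E\|h_k-h_{k+1}\|_{\mathcal F}\le8R. \tag{4.1}$$

*Each round reduces the energy.* Let $a_k=n\,\mathbb E\|h_k\|_2^2$. By data processing,

$$I(S_{k+1};X)\le I(S_{k+1};h_k)\le n\,\mathbb E\,\mathrm{KL}\big((1+h_k/4)\nu_0\,\|\,\nu_0\big)\le a_k/16 .$$

Take $v(W)=\mathbb E[h_{k+1}\mid W]\in K$. Since $S_{k+1}$ is independent of $(X,s)$ given $W$,

$$\mathbb E\|h_{k+1}\|_2^2=\mathbb E\langle h_{k+1},h\rangle=\mathbb E\langle v(W),h\rangle\le\mathbb E[sZ(v(W))]+\eta=\mathbb E[sZ(h_{k+1})]+\eta .$$

Lemma 4.1(b) now gives $a_{k+1}\le a_{k+1}/2+a_k/8+2\log2+n\eta$, and therefore

$$a_{k+1}\le a_k/4+3+2n\eta. \tag{4.2}$$

*Conclusion.* Since $a_0\le n$, induction gives $a_k\le4^{-k}n+4+3n\eta$. For $\ell=\lceil\log_4n\rceil$ we obtain $a_\ell\le5+3n\eta$. By (4.1) and Lemma 4.1(a),

$$\mathbb E\|h\|_{\mathcal F}\le8\ell R+4R(1+a_\ell)\le(8\ell+24)R+12nR\,\eta .$$

Finally, $8\ell+24\le6\log n+32$. $\square$

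**Proof of Theorem 2.1.** We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If $\Lambda:\mathcal U\times\mathcal C\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_{\mathcal U}\sup_{\mathcal C}\Lambda=\sup_{\mathcal C}\min_{\mathcal U}\Lambda$.

Let $\mathcal U=(12nR\cdot K)^{\mathcal F}$, which is compact in the product of the weak topologies. Let $\mathcal C$ be the set of joint laws of $X\sim\nu_0^{\otimes n}$ and a finite-valued random triple $(f,h,s)\in\mathcal F\times K\times\{\pm1\}$. For $u\in\mathcal U$ and $\pi\in\mathcal C$, define

$$\Lambda(u,\pi)=\mathbb E_\pi\big[\langle f-u_f,h\rangle+sZ(u_f)\big].$$

This is affine in each variable. For fixed $\pi$ it depends on finitely many coordinates $u_f$, each through a bounded linear functional on $L^2(\nu_0)$. It is therefore continuous in $u$.

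Fix $\pi$. Replacing $h$ by $\mathbb E[h\mid f]$ does not change $\Lambda$, so we may assume that $h$ is a function of $f$. Lemma 4.2 with $W=f$ gives

$$\min_{u}\Lambda(u,\pi)=\mathbb E\langle f,h\rangle-12nR\,\eta\le V:=(6\log n+32)R .$$

Hence a single $u\in\mathcal U$ satisfies $\Lambda(u,\pi)\le V$ for all $\pi$.

First take $(f,h,s)$ deterministic. Since $\mathbb EZ(u_f)=0$ and $K=-K$, we get

$$|\langle f-u_f,h\rangle|\le V\qquad\text{for all }f\in\mathcal F,\ h\in K. \tag{4.3}$$

Next take $h=0$, and let $(f,s)$ maximize $sZ(u_f)$ over a finite subfamily of $\mathcal F$. Monotone convergence gives

$$\mathbb E\sup_{f\in\mathcal F}|Z(u_f)|\le V. \tag{4.4}$$

Every difference of two members of $\mathcal P$ has density $Mh$ with $h\in K$, so (4.3) implies (2.1). Lemma 4.1(c) and (4.4) imply (2.2). $\square$

**Proof of Corollary 2.2.** For any $\mu\in\mathcal G$, by (2.1) and (1.1),

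$$\begin{aligned}d_{\mathcal F}(\hat\mu_n,\nu)&\le d_{\mathcal D}(\hat\mu_n,\nu)+\varepsilon_n\\&\le d_{\mathcal D}(\mu,\nu)+2d_{\mathcal D}(\hat\nu_n,\nu)+\delta+\varepsilon_n\\&\le d_{\mathcal F}(\mu,\nu)+2d_{\mathcal D}(\hat\nu_n,\nu)+\delta+2\varepsilon_n .\end{aligned}$$

Take expectations and use (2.2). For a centred class, $R_n(\mathcal P^\sharp)\le R_n(\mathcal P)$. $\square$

**Proof of Theorem 2.3.** For the class of Theorem 2.1, $d_{\mathcal D}(\mu,\nu)\le e_n$ implies $d_{\mathcal F}(\mu,\nu)\le2\varepsilon_n$. This is the upper bound.

For the lower bound, fix any $\mathcal D$. By convexity, $h\nu_0$ is a difference of two members of $\mathcal P$ for every $h\in K$.

Suppose first that $e_n\in\{0,\infty\}$. When $e_n=0$, every discriminator is $\nu_0$-almost surely constant. In both cases $\rho_n$ is therefore the $d_{\mathcal F}$-diameter of $\mathcal P$, and the constant estimator $\nu_0$ shows that $R_n(\mathcal P^\sharp)\le\rho_n$.

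Otherwise, let $\mu,\nu\in\mathcal P^\sharp$. The density of $(\mu-\nu)/2$ lies in $K$, so (1.2) gives

$$d_{\mathcal F}(\mu,\nu)\le2\rho_n+\rho_n\,d_{\mathcal D}(\mu,\nu)/e_n .$$

Let $\hat\mu$ minimize $d_{\mathcal D}(\cdot,\hat\nu_n)$ over $\mathcal P^\sharp$. A measurable minimizer exists because $\mathcal P^\sharp$ is weakly compact and metrizable, and the objective is a countable supremum of weakly continuous functions. Every $\nu\in\mathcal P^\sharp$ satisfies $\nu\le2\nu_0$, and $\nu_0\in\mathcal P$. By Lemma 4.1(c),

$$\mathbb E_\nu\, d_{\mathcal D}(\hat\mu,\nu)\le2\,\mathbb E_\nu\, d_{\mathcal D}(\hat\nu_n,\nu)\le4e_n .$$

Thus $R_n(\mathcal P^\sharp)\le6\rho_n$. $\square$

Both lower bounds of Section 2.3 use the following observation.

**Lemma 4.3.** Let $\nu$ be a finite-valued random element of $\mathcal P$, and let $\hat\nu_n$ be sampled from it. Let $W$ be any finite-valued random variable on the same probability space. Put $\nu^w=\mathbb E[\hat\nu_n\mid W=w]$ and $\mu^w=\mathbb E[\nu\mid W=w]$. If every $\nu^w$ lies in $\mathcal P$, then every adversarial loss satisfies

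$$\rho_n(\tau)\ge\min_wd_{\mathcal F}(\mu^w,\nu^w).$$

*Proof.* Since $\tau$ is a supremum of linear functions, $\mathbb E\,\tau(\nu^W,\mu^W)\le\mathbb E\,\tau(\hat\nu_n,\nu)\le e_n(\tau)$. So $\tau(\nu^w,\mu^w)\le e_n(\tau)$ for some $w$. $\square$

**Proof of Theorem 2.4.** The perturbations will be indexed by paths in a tree of depth $m\asymp\log n$. Sampling noise can imitate a whole path. An estimator that uses pairs of observations can nevertheless follow a true path almost to its end.

*Step 1: the tree.* Let $\kappa=\mathbb P(\mathrm{Poisson}(1/4)\ge2)$. Fix a power of two $B\ge720/\kappa^2$, and let $m=\lfloor\log n/(3\log B)\rfloor$.

For $0\le j\le k<m$, choose disjoint *blocks* $T_{k,j}\subset\{1,\dots,n\}$. The block $T_{k,j}$ consists of $2^{-j}B^{m+k}$ *groups*, each containing $8^{j+1}$ labels. Thus $|T_{k,j}|=8\cdot4^jB^{m+k}$. The blocks fit, because their total size is at most $8m^24^mB^{2m}\le B^{3m}\le n$.

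For $0\le k\le m$, a *node of level $k$* is an assignment of a sign to every group in the blocks $T_{k',j}$ with $k'<k$. Its ancestors are its restrictions. There are at most $2^{4B^{m+k-1}}$ nodes of level $k$. The *leaves* are the nodes of level $m$. For a leaf $w$, let $w_k$ be its ancestor of level $k$, and let $\sigma_w(t)$ be the sign that it assigns to the group containing $t$.

For each node $u$ of level $k<m$ and each $j\le k$, choose a mask $\chi_u:T_{k,j}\to\{\pm1\}$ so that

$$\operatorname*{avg}_{t\in T_{k,j}}\sigma(t)\chi_u(t)\chi_{u'}(t)\le2^{-j}$$

for all $u\ne u'$ of level $k$ and all sign functions $\sigma$ that are constant on groups. Independent random masks achieve this on each block with positive probability. Indeed, by Hoeffding's inequality each constraint fails with probability at most $\exp(-4B^{m+k})$, and there are at most $2^{3B^{m+k}}$ constraints.

For $t\in T_{k,j}$ put $\psi_w(t)=\sigma_w(t)\chi_{w_k}(t)$. The correlations $r_{k,j}(w,w')=\operatorname{avg}_{T_{k,j}}\psi_w\psi_{w'}$ lie in $[-1,1]$ and satisfy

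$$r_{k,j}(w,w')=1\ \text{ if }w'_{k+1}=w_{k+1},\qquad|r_{k,j}(w,w')|\le2^{-j}\ \text{ if }w'_k\ne w_k. \tag{4.5}$$

*Step 2: the classes.* An observation is a pair $(t,\xi)$, consisting of a label $t\in\{1,\dots,n\}$ and one sign $\xi_v$ for each node $v$. Let $\nu_0$ be uniform.

Let $\lambda_j$ be the expected absolute value of the average of $8^{j+1}$ fair signs. Comparing second and fourth moments gives $\lambda_j^2\ge1/(3\cdot8^{j+1})$. For each leaf $w$, define

$$h_w(t,\xi)=\lambda_j\,\psi_w(t)\,\xi_{w_{k-j}}\qquad(t\in T_{k,j}),$$

and put $h_w=0$ outside the blocks. Set

$$\mathcal P=\Big\{\Big(1+\sum_wc_wh_w\Big)\nu_0:\ \sum_w|c_w|\le1\Big\}.$$

With $M=2$ we have $\mathcal P^\sharp=\mathcal P$. The label is uniform under every member of $\mathcal P$.

For $0\le k<m$, define

$$f_{w_{k+1}}(t,\xi)=\frac{n}{\lambda_0|T_{k,0}|}\,\mathbf 1\{t\in T_{k,0}\}\,\psi_w(t)\,\xi_{w_k},$$

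which depends on $w$ only through $w_{k+1}$. Let $\mathcal F=\{\sum_{k=1}^mf_{w_k}:w\text{ a leaf}\}$. If $\nu\in\mathcal P$ has coefficients $(c_w)$, then

$$\nu f_{w_{k+1}}=\sum_{w':\,w'_k=w_k}c_{w'}\,r_{k,0}(w,w')\in[-1,1]. \tag{4.6}$$

*Step 3: noise imitates a path.* Draw the sample from $\nu_0$. Let $\xi^t$ be the sign vector of the first observation with label $t$, or an auxiliary uniform vector if there is no such observation.

Build a random leaf $W$ level by level. Given $W_k$, assign to each group $G\subset T_{k,j}$ the sign of

$$\sum_{t\in G}\chi_{W_k}(t)\,\xi^t_{W_{k-j}},$$

breaking ties with a fair coin.

Given the labels, the event $\{W=w\}$ is an intersection of independent events of probability $1/2$, one for each group. Conditioning on it leaves the law of the labels unchanged. The vector $\xi^t$ then has density $1+h_w(t,\cdot)$, while the sign vectors of later observations with the same label remain uniform. Each label occurs once on average, and appears with probability $\gamma=1-(1-1/n)^n\ge1/2$. Hence

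$$\mathbb E[\hat\nu_n\mid W=w]=(1+\gamma h_w)\nu_0\in\mathcal P .$$

By (4.6), this measure is at $d_{\mathcal F}$-distance at least $\gamma m$ from $\nu_0$. Lemma 4.3 gives $\rho_n(\tau)\ge m/2\ge c\log n$.

*Step 4: detecting heavy nodes.* Fix $\nu\in\mathcal P$ with coefficients $(c_w)$. For a node $v$, let $p_v$ and $b_v$ be the sums of $c_w$ and $|c_w|$, respectively, over the leaves below $v$.

We use two independent batches of observations, each of size $\mathrm{Poisson}(n/4)$. Their total size exceeds $n$ with probability at most $2/n$, and in that case we output zero. We analyse the batches as if observations were unlimited and account for this event at the end.

In the first batch, the data attached to different labels are independent. Let $U_v(t)$ be the product of the signs $\xi_v$ in the first two observations with label $t$, or $0$ if there are fewer than two. For $v$ of level $k-j$, put

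$$\hat Q_{v,j}=\frac1{\kappa\lambda_j^2}\operatorname*{avg}_{t\in T_{k,j}}U_v(t),\qquad Q_{v,j}:=\mathbb E\hat Q_{v,j}=\operatorname*{avg}_{t\in T_{k,j}}\Big(\sum_{w:\,w_{k-j}=v}c_w\psi_w(t)\Big)^2\le b_v^2 .$$

Hoeffding's inequality and the choice of $B$ give

$$\mathbb P\big(|\hat Q_{v,j}-Q_{v,j}|>4^{-j}\big)\le2\exp\Big(-\frac{\kappa^2B^{m+k}}{144\cdot256^{j}}\Big)\le2\exp(-5B^{m+k-j-1}).$$

Take a union bound over the nodes of level $k-j$ and then over the blocks. We obtain an event $E$, of probability at least $1-2m^2\exp(-B^{m-1})$, on which $|\hat Q_{v,j}-Q_{v,j}|\le4^{-j}$ for all $v$ and $j$.

Mark $v$ if $\hat Q_{v,j}>2\cdot4^{-j}$ for some $j$. Let the list $\mathcal L$ consist of the marked nodes and their ancestors. On $E$, every listed node has $b_v>2^{-m}$, so $|\mathcal L|\le m2^m$. Also on $E$, every unlisted node has $Q_{v,j}\le3\cdot4^{-j}$ for every $j$ for which it is defined.

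*Step 5: unlisted nodes contribute little.* Work on $E$ and fix a leaf $w$. Put $\Delta_k=b_{w_k}-b_{w_{k+1}}\ge0$, so that $\sum_k\Delta_k\le1$. Leaves are never listed, so there is a first level $l$ with $w_l\notin\mathcal L$.

Let $l\le k<m$ and $j=k-l$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{w':\,w'_l=w_l}c_{w'}\,r_{k,j}(w,w')\Big|\le Q_{w_l,j}^{1/2}\le\sqrt3\cdot2^{-j}.$$

By (4.5), the leaves below $w_{k+1}$ contribute exactly $p_{w_{k+1}}$ to this sum. The other leaves below $w_k$ contribute at most $\Delta_k$ in absolute value, and the remaining leaves at most $2^{-j}$. Thus $|p_{w_{k+1}}|\le3\cdot2^{-j}+\Delta_k$.

By (4.5) and (4.6), we also have $|\nu f_{w_{k+1}}-p_{w_{k+1}}|\le\Delta_k$. Allowing $1$ for the node $w_l$ itself, we conclude that

$$\sum_{k\ge1:\,w_k\notin\mathcal L}|\nu f_{w_k}|\le1+\sum_{k=l}^{m-1}\big(3\cdot2^{-(k-l)}+2\Delta_k\big)\le9 .$$

*Step 6: the estimator.* For a non-root node $u\notin\mathcal L$, estimate $\nu f_u$ by $0$. For a non-root node $u\in\mathcal L$, use $4/n$ times the sum of $f_u$ over the second batch, clipped to $[-1,1]$. Estimate each member of $\mathcal F$ by summing these estimates along its path.

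Before clipping, the estimate for a listed node of level $k+1$ is unbiased, with variance $4/(\lambda_0^2|T_{k,0}|)\le12B^{-m}$. The second batch is independent of $\mathcal L$. On $E$, the conditional expected total error over all listed nodes is therefore at most $m2^m\sqrt{12}\,B^{-m/2}\le1$.

The loss never exceeds $2m$. So, for large $n$,

$$R_n(\mathcal P)\le9+1+2m\big(2m^2e^{-B^{m-1}}+2/n\big)\le11. \qquad\square$$

**Proof of Theorem 2.5.** Let $a=n^{-1/4}$, and consider the complete graph on $N=\lceil e^{\sqrt n/4}\rceil$ vertices. An observation consists of a sign $\zeta_v$ for each vertex and a sign $\xi_e$ for each edge. Let $\mathcal F=\{\xi_e\}$. Let $\mu_v$ have density $1+\zeta_v/2$ with respect to the uniform measure.

*The class.* Choose a uniform vertex $V$, draw $X_1,\dots,X_n$ from $\mu_V$, and put $\Sigma_e=\sum_i\xi_e(X_i)$. Choose $V'\ne V$ with probability proportional to $\exp(a\Sigma_{VV'})$. Let $W$ be the *unordered* edge $\{V,V'\}$. Define

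$$\nu_e=\mathbb E[\hat\nu_n\mid W=e],\qquad\mathcal P=\operatorname{conv}\big(\{\mu_v\}_v\cup\{\nu_e\}_e\big).$$

By exchangeability, $\nu_e$ is the law of $X_1$ given $W=e$.

Changing one observation changes the selection probabilities by a factor of at most $e^{4a}$. So, given $(V,V')$, the edge signs of $X_1$ have a joint density in $[e^{-4a},e^{4a}]$. They remain independent of the vertex signs, whose density is $1+\zeta_V/2$. For large $n$, all members of $\mathcal P$ therefore have densities in $[1/3,2]$. Any member can serve as $\nu_0$, with $M=6$. The same bound shows that $\gamma:=\mathbb E\,\xi_W(X_1)\le e^{4a}-1\le5a$.

*The resolution.* The selection rule has entropy at most $\log N$, so the Gibbs variational formula gives

$$n\gamma=\mathbb E\,\Sigma_W\ge\mathbb E\max_{v'\ne V}\Sigma_{Vv'}-\frac{\log N}{a}.$$

Given $V$, the $\Sigma_{Vv'}$ are independent sums of $n$ fair signs. By Stirling's formula, each exceeds $\sqrt{n\log N}$ with probability $N^{-1/2+o(1)}$. Their maximum thus exceeds this level outside an event of probability $\exp(-N^{1/2+o(1)})$, and it is always at least $-n$. Its expectation is therefore at least $(1/2-o(1))\,n^{3/4}$.

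Since $(\log N)/a=(1/4+o(1))\,n^{3/4}$, we get $\gamma\ge a/5$ for large $n$. By symmetry, $\nu_e\xi_e=\gamma$. On the other hand, $\xi_e$ has mean zero under every $\mu_v$, and hence under $\mathbb E[\mu_V\mid W=e]$. Lemma 4.3 gives $\rho_n(\tau)\ge a/5$.

*The minimax risk.* Let $\nu=\sum_vc_v\mu_v+\sum_ec_e\nu_e$ be a convex combination, and put

$$\beta_v:=2\,\nu\zeta_v=c_v+\tfrac12\sum_{e\ni v}c_e .$$

These numbers are nonnegative and sum to one.

Given $(V,V')$, the sign of an edge not containing $V$ has mean zero. The sum of the signs of the edges at $V$ has mean zero unconditionally, and by symmetry also given $(V,V')$. So each of the $N-2$ edges at $V$ other than $W$ has mean $-\gamma/(N-2)$. It follows that

$$|\nu\xi_e|\le\gamma c_e+\frac1{N-2}\le10a\beta_v+\frac1{N-2}\qquad\text{for each }v\in e. \tag{4.7}$$

Estimate $\beta_v$ by twice the mean of $\zeta_v$ over the first half of the sample. By Hoeffding's inequality, all these estimates are within $3a$ of the truth, except with probability at most $2N\exp(-9\lfloor n/2\rfloor a^2/8)\le1/n$. List the vertices whose estimate exceeds $6a$. Outside the exceptional event, there are at most $1/(3a)$ listed vertices, and every unlisted vertex has $\beta_v\le9a$.

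For an edge joining two listed vertices, estimate $\nu\xi_e$ by its mean over the second half of the sample. There are at most $n$ such edges, so the expected maximal error among them is $O(\sqrt{\log n/n})$. For every other edge use $0$, which has error $O(a^2)=O(n^{-1/2})$ by (4.7). The exceptional event adds at most $2/n$ to the risk. $\square$

**Proof of Corollary 3.1.** Take $\nu_0$ uniform and $M=2L$. Then $K\subset W^{\alpha,\infty}(1)$, and $\mathcal P$ is centred because $L\ge2$.

Yarotsky (2017, Theorem 1) constructs, for each $\epsilon\in(0,1)$, one ReLU architecture that approximates every function in $W^{\alpha,\infty}(1)$ uniformly within $\epsilon$. It has depth $O(\log(e/\epsilon))$ and $O(\epsilon^{-d/\alpha}\log(e/\epsilon))$ weights.

Take $\epsilon=1/n$ and rescale the output layer. Each $u_f$ of Theorem 2.1 is then approximated uniformly within $12R$. This changes $d_{\mathcal D}$ by at most $24R\le\varepsilon_n$ on every pair of probability measures. So (2.1) and (2.2) hold with $2\varepsilon_n$, and the proof of Corollary 2.2 applies. $\square$

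**Proof of Theorem 3.2.** Rescale so that $\sigma=1$. Choose a finite set $\mathcal F$ of linear forms with $\|x\|/2\le\max_{f\in\mathcal F}|f(x)|\le\|x\|$. We repeat the proofs of Lemma 4.2 and Theorem 2.1 with $n=1$ and $K=\mathcal X$, using

$$\langle u,h\rangle=(Au)^\top Ah,\qquad Z(u)=(Au)^\top g,\qquad S_{k+1}=Ah_k/4+g_{k+1}.$$

Here the $g_k$ are fresh standard Gaussian vectors, $g$ plays the role of $X$, and $f(h)$ replaces $\langle f,h\rangle$.

Parts (a) and (b) of Lemma 4.1 and the information bound in Lemma 4.2 remain valid, because

$$\mathrm{KL}\big(N(Ah,I_q)\,\|\,N(0,I_q)\big)\le\|h\|_2^2,\qquad\mathbb Ee^{\pm Z(h)/2}\le e^{\|h\|_2^2/4}.$$

Hence (4.1) and (4.2) hold. Only the bound on $a_0$ changes. Taking $v(W)=h$ in the definition of $\eta$ gives

$$a_0\le\mathbb E\big[|Ah|\,|g|\big]+\eta\le a_0/2+q/2+\eta .$$

So $a_0\le q+2\eta$, and induction gives $a_k\le4^{-k}q+4+3\eta$. Thus $\lceil\log_4q\rceil$ rounds suffice, and (4.3) and (4.4) hold with $V=(6\log q+32)R$.

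Use the contrasts $z_f=Au_f$. Since $(\hat x-x)/2\in\mathcal X$, inequality (4.3) and the definition of $\hat x$ give

$$\tfrac12\|\hat x-x\|\le2V+\max_f|z_f^\top A(\hat x-x)|\le2V+2\max_f|z_f^\top g| .$$

By (4.4), $\mathbb E\|\hat x-x\|\le8V$. $\square$
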